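\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\We}{\mathcal{W}_{\epsilon}}

\title{A Simple Proof of Horizon-Free Regret for\\ Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lee, Chen and Du showed that a $d$-dimensional linear Markov decision process (MDP) with total reward at most one can be learned over $K$ episodes with regret $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$, which is only polylogarithmic in the horizon. We give a short, self-contained proof of their theorem, and it yields the sharper bound $\widetilde O(d^3\sqrt K)$ for their algorithm. The original proof sums confidence widths that come from a different weighted regression for each value function. We use only one consequence of the confidence regions: every surviving model has small $\ell_1$ error on past data. One determinant potential then turns this into a regret bound, for rewards and transitions together. The same proof gives $\widetilde O(d^2\sqrt K)$ for a variant that performs no regression.
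\end{abstract}

\section{Introduction}

A learner in episodic reinforcement learning (RL) makes $H$ decisions per episode in an unknown environment. Once the total reward of an episode is normalized to one, it is not clear that a large $H$ should make learning harder. Regret bounds that are at most polylogarithmic in $H$ are called \emph{horizon-free}.

Such bounds were first found for tabular MDPs and linear mixture MDPs, where the whole transition kernel can be estimated. In a linear MDP \citep{yang2019,jin2020}, the number of unknown parameters grows with the number of states, and the learner can only estimate the action of the kernel on value functions. \citet{zhang2024} nevertheless proved a horizon-free bound of $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. Their proof combines a vector Bernstein inequality, a centroid inequality for convex bodies applied in dimension $(d+1)^2$, two total-variance computations, and the full regret analysis of the bandit algorithm VOFUL. This leads us to ask:
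\begin{center}
\textbf{\emph{Does horizon-free regret for linear MDPs have a short, elementary proof?}}
\end{center}

The main obstacle is that each value function has its own regression weights, and so its own information matrix. The value function changes at every step, so there is no single matrix to which a potential argument applies.

\paragraph{Contributions.} We avoid this obstacle by measuring errors in a norm that has no weights. The result is the following form of the theorem of \citet{zhang2024}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:r} and~\ref{as:l}, with probability at least $1-\delta$, the algorithm of \citet{zhang2024} with VOFUL as its reward confidence region (Algorithm~\ref{alg:main}) has regret $\widetilde O(d^3\sqrt K)$. In particular, its regret is $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. Here $\widetilde O$ hides polylogarithmic factors in $d,K,H$ and $1/\delta$.
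\end{theorem}

Rewards are random and unknown, and initial states are arbitrary. Section~\ref{sec:alg} restates the algorithm and lists three details of the published pseudocode that we have had to fix. The proof is in Appendices~\ref{app:tech}, \ref{app:reg} and~\ref{app:voful}, and it imports no result on bandits or RL.

The proof uses the confidence regions only through one inequality. Enforcing that inequality directly gives a simpler algorithm with a better bound. This by-product is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sign}
If Algorithm~\ref{alg:main} uses the confidence region \eqref{eq:sign} instead, then under the same assumptions its regret is $\widetilde O(d^2\sqrt K)$ with probability at least $1-\delta$.
\end{theorem}

Neither algorithm is computationally efficient.

\subsection{Related Works}

\paragraph{Tabular MDPs.} \citet{jiang2018} asked whether sample complexity must be polynomial in $H$, and \citet{wang2020} showed that it need not be. \citet{zhang2021mvp} obtained regret $\widetilde O(\sqrt{SAK}+S^2A)$ with $S$ states and $A$ actions. \citet{zhou2026} recently attained this leading term with no dependence on $H$ at all.

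\paragraph{Contextual linear bandits.} VOFUL is due to \citet{zhang2021voful}, and \citet{kim2022} sharpened its analysis. Regression weighted by both variance and uncertainty was developed by \citet{zhou2022}. Passing from error on past data to error on new data is the eluder method of \citet{russo2013}, and \citet{liu2022} gave an $\ell_1$ version. Our Lemma~\ref{lem:pot} is a batched statement of this kind. Its proof uses the online $\ell_1$ Lewis weights of \citet{woodruff2023}; see also the bound on online $\ell_1$ sensitivities of \citet{braverman2020}.

\paragraph{RL with linear function approximation.} Horizon-free bounds are known for linear mixture MDPs \citep{zhang2021voful,kim2022,zhou2022} and for more general model classes \citep{huang2023,wang2024}. The approach of \citet{wang2024} is particularly simple, but they note that it does not cover linear MDPs. For linear MDPs we know of no proof other than that of \citet{zhang2024}, whose bound is still the one quoted by \citet{zhao2026}. Besides their algorithm, we keep three of their ideas: the slow variation of optimal value functions, the doubling segments, and the telescoping bound on the variance of a fixed function. We reprove the first with a barycentric spanner \citep{awerbuch2008}. Our contribution is the reduction to $\ell_1$ error, which replaces the remaining machinery.

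\section{Preliminaries}

\paragraph{Episodic MDPs.} The MDP has state space $\mathcal S$, action space $\mathcal A$ and horizon $H$. As in \citet{zhang2024}, both spaces are finite but arbitrarily large.\footnote{Finiteness only ensures measurability and the existence of maximizers. For infinite spaces, near-maximizers in the planning step and in Lemma~\ref{lem:slow} change only the constants.} At a pair $z=(s,a)$, the environment independently draws a reward in $[0,1]$ with mean $r(z)$ and a next state from $P(\cdot\,|\,z)$. Neither law depends on the step. For $v:\mathcal S\to\R$, put
\[
Pv(z)=\sum_{s'}P(s'\,|\,z)v(s'),\qquad Tv=r+Pv,\qquad \V(z,v)=P(v^2)(z)-(Pv(z))^2 .
\]
The optimal values are given by $V^*_{H+1}=0$, $Q^*_h=TV^*_{h+1}$ and $V_h^*(s)=\max_aQ^*_h(s,a)$. A policy $\pi$ is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$, and $V_1^\pi(s)$ is its expected total reward from $s$.

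\paragraph{The learning process.} In episode $k\in[K]$, the learner sees an initial state $s_1^k$, which may depend on the past. It then runs a policy $\pi^k$ and observes the pairs $z_h^k=(s_h^k,a_h^k)$, the rewards and the next states. Its regret is
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\paragraph{Key assumptions.} We work under the two assumptions of \citet{zhang2024}.

\begin{assumption}[Bounded total rewards]\label{as:r}
For every initial state and policy, the rewards of an episode sum to at most $1$ almost surely.
\end{assumption}

It follows that $0\le V^*_h\le1$. Conditioning on the visited pairs shows that $\sum_h r(z_h^k)\le1$ almost surely as well.

\begin{assumption}[Linear MDP]\label{as:l}
There are known features $\phi(z)\in\R^d$ with $\|\phi(z)\|_2\le1$, and unknown $\theta_r\in\R^d$ and $\mu\in\R^{\mathcal S\times d}$, such that $r(z)=\phi(z)^\top\theta_r$ and $P(\cdot\,|\,z)=\mu\phi(z)$. Moreover $\|\theta_r\|_2\le\sqrt d$, and $\|\mu^\top v\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.
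\end{assumption}

No feature is zero, because $\mu\phi(z)$ is a probability distribution.

\paragraph{Notation.} Let $\|x\|_A=\sqrt{x^\top Ax}$, $y_+=\max\{y,0\}$ and $\clip(y)=\max\{-1,\min\{y,1\}\}$. The Euclidean ball $\cB(R)\subset\R^d$ has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^d$. We set
\[
N=KH,\qquad \delta_0=\frac{\delta}{50N^2},\qquad \iota=16d\log\frac N{\delta_0}.
\]
Since the regret is at most $K$, we may assume $K\ge100d^2$.

We write $\phi_h^k=\phi(z_h^k)$. We also number the samples chronologically by $i\in[N]$. Sample $i$ consists of the pair $z_i=(s_i,a_i)$, its feature $\phi_i$, the reward $r_i$ and the next state $s_i'$. For martingales indexed by $i$, we condition on the history up to and including $z_i$.

For $1\le j\le J:=\lfloor\log_2H\rfloor+1$, the $j$-th \emph{segment} is the interval
\[
\cH_j=\{h\in[H]:2^{j-1}\le H-h+1<2^j\}.
\]
The segments partition $[H]$, and $|\cH_j|\le H-h+1$ for every $h\in\cH_j$. Let $D_j^k$ be the set of samples collected before episode $k$ at steps in $\cH_j$, and let $\Var_j^k(v)=\sum_{i\in D_j^k}\V(z_i,v)$.

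\section{Technique Overview}

\subsection{Technical Challenge}

For each value function $v$, the algorithm builds an information matrix $\Lambda(v)$ whose weights are inverse estimated variances of $v$. A direct analysis must sum the widths $\|\phi_h^k\|_{\Lambda(v)^{-1}}$ while $v$ varies with $h$ and $k$. \citet{zhang2024} do this by bounding all the matrices of a segment from below by a common one, in which each sample is weighted by its largest variance over $v$. They must then exchange a sum over samples with a maximum over $v$, and this is where the convex geometry enters. The reward region is not an ellipsoid, so it needs a separate regret analysis.

\subsection{Our Methods}

\paragraph{Technique 1: $\ell_1$ error on past data.} Let $T^k$ and $V_h^k$ be the Bellman operator and the optimal values of the optimistic model in episode $k$. For $h\in\cH_j$ and $v\approx V_{h+1}^k$, we study
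\[
E=\sum_{i\in D_j^k}|T^kv(z_i)-Tv(z_i)| .
\]
The confidence regions give $E\lesssim\sqrt{\gamma(K+\Var_j^k(v))}$ up to a lower-order term, with $\gamma=\widetilde O(d^3)$. Only the total variance of the one function $v$ appears, so there is no maximum to exchange.

\paragraph{Technique 2: the error controls the variance.} Optimal values change by at most $d/|\cH_j|$ per step on $\cH_j$. A telescoping sum then gives $\Var_j^k(v)\lesssim dK+E$, where the term $E$ pays for passing from the optimistic kernel to the true one. The two inequalities together give $E\lesssim\sqrt{\gamma dK}$.

\paragraph{Technique 3: one potential per segment.} The error $T^kv-Tv$ has the form $\phi^\top x$, and $E=\sum_i|\phi_i^\top x|$. This seminorm of $x$ is the same for every $v$, and it covers rewards and transitions alike. One determinant potential therefore bounds the error on new data, truncated at $1$ in each episode, by $\widetilde O(d\sqrt{\gamma dK})$. A stopping time relates the regret to this truncated error, so no second variance computation is needed.

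\section{Algorithm}\label{sec:alg}

We now restate the algorithm of \citet{zhang2024}. As in the last step of their proof, it is run with confidence parameter $\delta_0$. Its constants are $\epsilon=N^{-4}$ and $\alpha=150d\log(N/\delta_0)$, so that $9\iota\le\alpha\le10\iota$.

A pair $\tilde M=(\tilde\mu,\tilde\theta)$ determines $\tilde P,\tilde r,\tilde T$ and optimal values $\tilde Q_h,\tilde V_h$. Let $\cM$ be the set of pairs that obey the norm bounds of Assumption~\ref{as:l} and for which $\tilde P$ is a transition kernel, $\tilde r\ge0$, and $\tilde V_h\le1$ for all $h$. For such pairs, $\tilde r=\tilde Q_H\le1$. The true model $M=(\mu,\theta_r)$ belongs to $\cM$.

Let $\We$ consist of the functions $s\mapsto\max_a\phi(s,a)^\top w$, truncated to $[0,1]$, where $w$ ranges over an $\epsilon$-net of $\cB(2\sqrt d)$ in the $\ell_\infty$ norm. The net can be chosen so that $|\We|\le N^{5d}$. In any model of $\cM$ we have $\tilde Q_h=\phi^\top(\tilde\theta+\tilde\mu^\top\tilde V_{h+1})$, so each of $\tilde V_1,\dots,\tilde V_{H+1}$ is uniformly within $1/N$ of a member of $\We$.

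\begin{algorithm}[ht]
\caption{Optimistic model elimination \citep{zhang2024}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Form $\cC^k=\cM\cap(\mathcal U^k\times\Theta^k)$ from the first $n=(k-1)H$ samples.
\STATE Choose $(\mu^k,\theta^k)\in\cC^k$ to maximize $\tilde V_1(s_1^k)$. If $\cC^k$ is empty, choose any member of $\cM$.
\STATE Let $T^k,Q_h^k,V_h^k$ be the Bellman operator and optimal values of this model.
\STATE Run the policy $\pi^k$ that is greedy with respect to $Q_h^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Confidence region for the transition kernel.} Fix $v\in\We$, on which all the following quantities depend. For $f\in\{v,v^2\}$, let
\[
\Lambda_m=\frac{I}{H^2}+\sum_{i\le m}\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad
\hat w_m(f)=\Lambda_m^{-1}\sum_{i\le m}\frac{\phi_if(s_i')}{\sigma_i^2},\qquad
\omega_i=\|\phi_i\|_{\Lambda_{i-1}^{-1}} .
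\]
The weights are $\sigma_1^2=4$ and, for $i\ge2$,
\begin{equation}\label{eq:sigma}
\sigma_i^2=\max\{\hat\V_i+16\alpha\omega_i+4\epsilon,\ \alpha\omega_i\},\qquad
\hat\V_i=\phi_i^\top\hat w_{i-1}(v^2)-(\phi_i^\top\hat w_{i-1}(v))^2 .
\end{equation}
The region $\mathcal U^k$ consists of the $\tilde\mu$ such that $|\phi^\top(\tilde\mu^\top v-\hat w_n(v))|\le\alpha\|\phi\|_{\Lambda_n^{-1}}+4\epsilon$ for all $v\in\We$ and all $\phi$ in the convex hull of the features.

\paragraph{Confidence region for the reward parameter.} This is VOFUL applied to the data $(\phi_i/\sqrt d,\,r_i/\sqrt d)$, which we write in the original units. Let $\Theta^1=\cB(\sqrt d)$. For $k\ge2$, let $\iota_n=16d\log(dn/\delta_0)$. A \emph{test} is a sequence $g_i=\clip(\phi_i^\top u/(\ell\sqrt d))$. Here $u$ ranges over an $n^{-3}$-net of $\cB(1)$ of size at most $(4n)^{3d}$, and $\ell\in\{2,1,\frac12,\dots,2^{1-\lceil\log_2n\rceil}\}$. The region $\Theta^k$ consists of the $\theta\in\cB(\sqrt d)$ such that, for all tests and all $m\le n$,
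\begin{equation}\label{eq:voful}
\Big|\sum_{i\le m}g_i(r_i-\phi_i^\top\theta)\Big|\le\Big(\iota_n\sum_{i\le m}g_i^2(r_i-\phi_i^\top\theta)^2\Big)^{1/2}+\sqrt d\,\iota_n .
\end{equation}

\paragraph{Comparison with the published pseudocode.} Apart from misprints, we have fixed three details, each in the way the original analysis presupposes.
\begin{enumerate}
\item The pseudocode does not specify the class of candidate models. We use $\cM$, since the original proof takes the optimistic values to lie in $[0,1]$ and to be monotone in $h$.
\item The printed weight is the first entry of the maximum in \eqref{eq:sigma}, which need not be positive. We add the floor $\alpha\omega_i$. The original proof works with $\sigma_i^2\ge2\alpha\omega_i$, and whenever that holds the floor is inactive.
\item The parameter ball of VOFUL has radius $\sqrt d$ instead of $1$, so that it contains $\theta_r$.
\end{enumerate}

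\appendix

\section{Technical Lemmas}\label{app:tech}

Our only concentration tool is a standard form of the inequality of \citet{freedman1975}, together with its empirical counterpart.

\begin{lemma}\label{lem:free}
Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le1$, and let $t\ge4$. Let $Y_i=X_i^2$ for all $i$, or let $Y_i$ be the conditional variance of $X_i$ for all $i$. With probability at least $1-2ne^{-t/4}$,
\[
\Big|\sum_{i\le m}X_i\Big|\le\Big(t\sum_{i\le m}Y_i\Big)^{1/2}+t\qquad\text{for all }m\le n .
\]
In particular, with probability at least $1-\delta/25$, the bound with $t=\iota$ holds simultaneously for any given $N^{11d}$ sequences of length at most $N$.
\end{lemma}

\begin{proof}
For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$ and $e^y\le1+y+y^2$. So, for either choice of $Y_i$, the process $\exp\sum_{i\le m}(\lambda X_i-\lambda^2Y_i)$ is a supermartingale when $|\lambda|\le\frac12$. Apply the maximal inequality with $\lambda=\pm\lambda_q$, where $\lambda_q=\frac12\min\{1,\sqrt{t/q}\}$ and $q\in[n]$. With the stated probability,
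\[
\Big|\sum_{i\le m}X_i\Big|\le\lambda_q\sum_{i\le m}Y_i+\frac t{4\lambda_q}\qquad\text{for all $m$ and $q$.}
\]
Choose $q$ with $q-1\le\sum_{i\le m}Y_i\le q$. The right side is at most $\sqrt{tq}+t/2$, which gives the bound because $\sqrt t\le t/2$. The last claim follows from $e^{-\iota/4}\le N^{-12d}\delta/50$.
\end{proof}

The next lemma is due to \citet{zhang2024}, with $2d$ in place of $d$ and a different proof.

\begin{lemma}[Slow variation]\label{lem:slow}
In every model of $\cM$, $\|\tilde V_h-\tilde V_{h+1}\|_\infty\le d/(H-h+1)$ for all $h\in[H]$.
\end{lemma}

\begin{proof}
Put $\tilde Q_{H+1}=0$ and $\Delta_h=\tilde Q_h-\tilde Q_{h+1}$. The difference $\tilde V_h(s)-\tilde V_{h+1}(s)$ lies between $\min_a\Delta_h(s,a)$ and $\max_a\Delta_h(s,a)$. Also $\Delta_H=\tilde r\ge0$, and $\Delta_h=\tilde P(\tilde V_{h+1}-\tilde V_{h+2})$ for $h<H$. By backward induction, $\Delta_h\ge0$, and $\|\Delta_h\|_\infty$ is nondecreasing in $h$.

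Let $d'\le d$ be the dimension of the span of the features. Choose pairs $z^{(1)},\dots,z^{(d')}$ whose features span a parallelepiped of maximal volume. By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$. Each $\Delta_t$ is nonnegative and linear in $\phi$, so $\|\Delta_t\|_\infty\le\sum_l\Delta_t(z^{(l)})$. Hence
\[
(H-h+1)\|\Delta_h\|_\infty\le\sum_{t=h}^H\sum_{l=1}^{d'}\Delta_t(z^{(l)})=\sum_{l=1}^{d'}\tilde Q_h(z^{(l)})\le d.\qedhere
\]
\end{proof}

\begin{lemma}[$\ell_1$ potential]\label{lem:pot}
Let $\cH\subseteq[H]$ and $\beta\ge1$. Suppose that $\phi_h^k\in\cB(1)\setminus\{0\}$ and $x_h^k\in\R^d$ satisfy
\begin{equation}\label{eq:past}
\|x_h^k\|_2+\sum_{k'<k}\sum_{h'\in\cH}|(\phi_{h'}^{k'})^\top x_h^k|\le\beta\qquad\text{for all }k\in[K],\ h\in\cH .
\end{equation}
Then $\sum_{k=1}^K\min\big\{1,\sum_{h\in\cH}|(\phi_h^k)^\top x_h^k|\big\}\le4\beta d\log(1+N)$.
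\end{lemma}

\begin{proof}
Define $A_1=I$, $u_h^k=\|\phi_h^k\|_{A_k^{-1}}$ and $A_{k+1}=A_k+\sum_{h\in\cH}\phi_h^k(\phi_h^k)^\top/u_h^k$. For any $x$ and any $k'<k$, Cauchy--Schwarz gives $|(\phi_h^{k'})^\top x|\le u_h^{k'}\|x\|_{A_k}$. Therefore
\begin{equation}\label{eq:lewis}
\|x\|_{A_k}^2=\|x\|_2^2+\sum_{k'<k}\sum_{h\in\cH}\frac{((\phi_h^{k'})^\top x)^2}{u_h^{k'}}
\le\|x\|_{A_k}\Big(\|x\|_2+\sum_{k'<k}\sum_{h\in\cH}|(\phi_h^{k'})^\top x|\Big).
\end{equation}
This has two consequences. First, $\|x_h^k\|_{A_k}\le\beta$, so $|(\phi_h^k)^\top x_h^k|\le\beta u_h^k$. Second, $A_{K+1}\preceq(1+N)^2I$.

Since $\det(I+G)\ge1+\operatorname{tr}G$ for $G\succeq0$, we have $\det A_{k+1}\ge(1+\sum_hu_h^k)\det A_k$. As $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$, the sum in the lemma is at most
\[
\beta\sum_k\min\Big\{1,\sum_{h\in\cH}u_h^k\Big\}\le2\beta\log\det A_{K+1}\le4\beta d\log(1+N).\qedhere
\]
\end{proof}

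\section{Regret Analysis (Proof of Theorem~\ref{thm:main})}\label{app:reg}

\subsection{The Successful Event}

For $\gamma\ge\iota$, call the regions $\cC^k$ \emph{$\gamma$-accurate} if they all contain $M$ and
\begin{equation}\label{eq:acc}
\sum_{i\in D_j^k}|\tilde Tv(z_i)-Tv(z_i)|\le\sqrt{\gamma\big(K+\Var_j^k(v)\big)}+\gamma
\qquad\text{for all }k,\ j,\ \tilde M\in\cC^k,\ v\in\We .
\end{equation}
This is the only property of the regions that the regret bound uses. The following three lemmas are proved in Appendices~\ref{app:missing} and~\ref{app:voful}.

\begin{lemma}\label{lem:var}
With probability at least $1-\delta/25$, for all $k$, $j$ and $v\in\We$,
\[
\Var_j^k(v)\le2K+6\iota+4\sum_{i\in D_j^k}\big(Pv(z_i)-v(s_i)\big)_+ .
\]
\end{lemma}

\begin{lemma}\label{lem:trans}
With probability at least $1-\delta/25$, for every $k$ we have $\mu\in\mathcal U^k$ and, for all $j$, $\tilde M\in\cC^k$ and $v\in\We$,
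\[
\sum_{i\in D_j^k}|\tilde Pv(z_i)-Pv(z_i)|\le2\alpha\sqrt{\iota\big(1+\Var_j^k(v)\big)}+38\alpha^2\iota+2 .
\]
\end{lemma}

\begin{lemma}\label{lem:rew}
With probability at least $1-\delta/25$, for every $k$ we have $\theta_r\in\Theta^k$ and, for all $\tilde M\in\cC^k$,
\[
\sum_{i\le(k-1)H}|\tilde r(z_i)-r(z_i)|\le8\sqrt{\iota K}+11\sqrt d\,\iota .
\]
\end{lemma}

Adding the last two bounds and using $\alpha\le10\iota$ gives $\gamma$-accuracy with $\gamma=4000\iota^3$. Let $\mathcal G$ be the event that the regions are $\gamma$-accurate and the conclusion of Lemma~\ref{lem:var} holds. Then $\Pr(\mathcal G)\ge1-3\delta/25$.

\subsection{Regret Decomposition}

Define
\[
x_h^k=\theta^k-\theta_r+(\mu^k-\mu)^\top V_{h+1}^k,\qquad
Z_k=\min\Big\{1,\sum_{h=1}^H|(\phi_h^k)^\top x_h^k|\Big\},
\]
so that $\phi(z)^\top x_h^k=T^kV_{h+1}^k(z)-TV_{h+1}^k(z)$. Let $\E_k$ denote expectation given $s_1^k$ and the earlier episodes. The first lemma is a stopped version of the simulation lemma of \citet{kearns2002}.

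\begin{lemma}\label{lem:stop}
For every $k$, $V_1^k(s_1^k)-V_1^{\pi^k}(s_1^k)\le2\,\E_k[Z_k]$.
\end{lemma}

\begin{proof}
Write $e_h=(\phi_h^k)^\top x_h^k$. Since $\pi^k$ is greedy,
\[
V_h^k(s_h^k)=r(z_h^k)+e_h+PV_{h+1}^k(z_h^k).
\]
Let $\tau$ be the first $h$ with $\sum_{t\le h}|e_t|>1$, and let $\tau=H+1$ if there is none. The event $\{h<\tau\}$ is determined before $s_{h+1}^k$ is drawn. Multiply the identity by its indicator, take expectations and sum over $h$ to obtain
\[
V_1^k(s_1^k)=\E_k\Big[\sum_{h<\tau}r(z_h^k)+\sum_{h<\tau}e_h+V_\tau^k(s_\tau^k)\Big].
\]
The first sum has expectation at most $V_1^{\pi^k}(s_1^k)$, because rewards are nonnegative. The second sum is at most $Z_k$ by the choice of $\tau$. Finally, $V_\tau^k(s_\tau^k)\le\mathbb I[\tau\le H]\le Z_k$.
\end{proof}

\begin{lemma}\label{lem:self}
On $\mathcal G$, condition \eqref{eq:past} holds on every segment $\cH=\cH_j$ with $\beta=8\sqrt{\gamma dK}+12\gamma$.
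\end{lemma}

\begin{proof}
Fix $k$ and $h\in\cH_j$, and choose $v\in\We$ with $\|v-V_{h+1}^k\|_\infty\le1/N$. Let $E_i=|T^kv(z_i)-Tv(z_i)|$ and $E=\sum_{i\in D_j^k}E_i$. We use in turn $r\ge0$, the inequality $Q_h^k(z_i)\le V_h^k(s_i)$, and Lemma~\ref{lem:slow}:
\[
Pv(z_i)\le T^kv(z_i)+E_i\le V_h^k(s_i)+\frac1N+E_i\le v(s_i)+\frac d{|\cH_j|}+\frac2N+E_i .
\]
Since $|D_j^k|\le K|\cH_j|\le N$, Lemma~\ref{lem:var} gives
\[
\Var_j^k(v)\le2K+6\iota+4(dK+2+E)\le14dK+6\gamma+4E .
\]
Substitute this into \eqref{eq:acc} and use $\sqrt{4\gamma E}\le E/2+2\gamma$. The result is $E\le8\sqrt{\gamma dK}+11\gamma$. To finish, note that $\sum_{i\in D_j^k}|\phi_i^\top x_h^k|\le E+2$, that $\|x_h^k\|_2\le4\sqrt d$, and that $2+4\sqrt d\le\gamma$.
\end{proof}

\subsection{Putting All Pieces Together}

By Lemma~\ref{lem:free}, with probability at least $1-\delta/25$ we have $\sum_k\E_k[Z_k]\le\sum_kZ_k+\sqrt{\iota K}+\iota$. Suppose that this and $\mathcal G$ both hold, which has probability at least $1-\delta$. Since $M\in\cC^k$, we have $V_1^*(s_1^k)\le V_1^k(s_1^k)$. Lemmas~\ref{lem:pot} and~\ref{lem:self} give
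\[
\sum_kZ_k\le\sum_{j=1}^J\sum_k\min\Big\{1,\sum_{h\in\cH_j}|(\phi_h^k)^\top x_h^k|\Big\}\le4J\beta d\log(1+N).
\]
By Lemma~\ref{lem:stop},
\begin{equation}\label{eq:final}
\mathrm{Regret}(K)\le2\sum_k\E_k[Z_k]=O\Big(d\big(\sqrt{\gamma dK}+\gamma\big)\log^2N\Big).
\end{equation}
With $\gamma=\widetilde O(d^3)$ this is $\widetilde O(d^3\sqrt K+d^4)$, and $d^4\le d^3\sqrt K$ because $K\ge d^2$. This proves Theorem~\ref{thm:main}. \qed

\subsection{Missing Proofs}\label{app:missing}

Both proofs use the inequality $\Var(X^2)\le4\Var(X)$ for a random variable $X\in[0,1]$ \citep{chen2021}. It follows from $\Var(X)=\frac12\E(X-X')^2$, where $X'$ is an independent copy of $X$.

\subsubsection{Variance of a Fixed Function (Proof of Lemma~\ref{lem:var})}

Let $f=1-v$. Then $\V(z_i,v)=\V(z_i,f)$, which equals
\[
\big[P(f^2)(z_i)-f^2(s_i')\big]+\big[f^2(s_i')-f^2(s_i)\big]+\big[f^2(s_i)-(Pf(z_i))^2\big].
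\]
Sum over $i\in D_j^k$. The first bracket is a martingale difference with conditional variance at most $4\V(z_i,v)$. Apply Lemma~\ref{lem:free} with one sequence for each pair $(j,v)$. For every $k$, the first brackets then sum to at most
\[
2\sqrt{\iota\Var_j^k(v)}+\iota\le\tfrac12\Var_j^k(v)+3\iota .
\]
The second bracket telescopes within each episode, because $\cH_j$ is an interval, so it contributes at most $K$. The third bracket is at most $2(f(s_i)-Pf(z_i))_+=2(Pv(z_i)-v(s_i))_+$. Rearranging proves the lemma. \qed

\subsubsection{The Transition Region (Proof of Lemma~\ref{lem:trans})}

Fix $v\in\We$ and write $\V_i=\V(z_i,v)$. For all $x\in\R^d$ and $i\le m\le N$,
\begin{equation}\label{eq:norms}
|\phi_i^\top x|\le\sigma_i^2\|x\|_{\Lambda_m},\qquad \|x\|_2/H\le\|x\|_{\Lambda_m}\le(N+1)\|x\|_2 .
\end{equation}
The first inequality follows from $\omega_i\le\sigma_i^2$ if $i\ge2$, and from $\Lambda_m\succeq\phi_1\phi_1^\top/4$ if $i=1$. It implies the upper bound on $\|x\|_{\Lambda_m}$ exactly as in \eqref{eq:lewis}.

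Let $\mathcal N$ be an $N^{-2}$-net of $\cB(H)$ of size at most $N^{4d}$. We work on the event that Lemma~\ref{lem:free}, with $t=\iota$ and conditional variances, holds for the at most $2N^{9d}$ sequences
\begin{equation}\label{eq:mart}
X_i=\clip(\phi_i^\top x/\sigma_i^2)\,\big(f(s_i')-Pf(z_i)\big),\qquad v\in\We,\quad f\in\{v,v^2\},\quad x\in\mathcal N .
\end{equation}

\paragraph{The true kernel survives.} It suffices to prove, by induction on $m$, that
\begin{equation}\label{eq:ind}
\|\hat w_m(f)-\mu^\top f\|_{\Lambda_m}\le\alpha\qquad\text{for }f\in\{v,v^2\}.
\end{equation}
For $m=0$ the left side is at most $\sqrt d$. Assume \eqref{eq:ind} for all indices below $m$, and let $2\le i\le m$. The two estimates that make up $\hat\V_i$ are within $\alpha\omega_i$ of $P(v^2)(z_i)$ and of $Pv(z_i)\in[0,1]$, respectively. Hence $-3\alpha\omega_i-(\alpha\omega_i)^2\le\hat\V_i-\V_i\le3\alpha\omega_i$, and
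\begin{equation}\label{eq:sand}
\V_i\le\sigma_i^2\le\V_i+19\alpha\omega_i+4\epsilon .
\end{equation}
For the lower bound, use the first entry of the maximum in \eqref{eq:sigma} if $\alpha\omega_i\le1$, and the second otherwise. The lower bound also holds for $i=1$.

Let $S=\sum_{i\le m}\phi_i(f(s_i')-Pf(z_i))/\sigma_i^2$. Choose $y$ with $\|y\|_{\Lambda_m}=\frac34$ and $y^\top S=\frac34\|S\|_{\Lambda_m^{-1}}$. By \eqref{eq:norms}, $y\in\cB(H)$, and some $x\in\mathcal N$ has $\|x-y\|_{\Lambda_m}\le\frac14$. Thus $\|x\|_{\Lambda_m}\le1$ and $x^\top S\ge\frac12\|S\|_{\Lambda_m^{-1}}$.

For this $x$, \eqref{eq:norms} shows that no clipping occurs in \eqref{eq:mart} for $i\le m$, so $x^\top S=\sum_{i\le m}X_i$. The conditional variances sum to at most
\[
\sum_{i\le m}\frac{4\V_i(\phi_i^\top x)^2}{\sigma_i^4}\le4\|x\|_{\Lambda_m}^2\le4 .
\]
Hence $\|S\|_{\Lambda_m^{-1}}\le2(2\sqrt\iota+\iota)\le4\iota$. Since $\Lambda_m(\hat w_m(f)-\mu^\top f)=S-H^{-2}\mu^\top f$, the left side of \eqref{eq:ind} is at most $4\iota+\sqrt d\le\alpha$. This completes the induction.

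\paragraph{Survivors have small error.} Let $\rho_i=\min\{1,\omega_i^2/\sigma_i^2\}$. From $\det\Lambda_i=(1+\omega_i^2/\sigma_i^2)\det\Lambda_{i-1}$ and \eqref{eq:norms},
\[
\sum_{i\le N}\rho_i\le2\log\frac{\det\Lambda_N}{\det\Lambda_0}\le4d\log\big(H(N+1)\big)\le\iota .
\]
For $i\ge2$ we have
\[
\min\{1,\omega_i\}\le\sqrt{\rho_i(\V_i+4\epsilon)}+19\alpha\rho_i .
\]
This is trivial if $\rho_i=1$. Otherwise, \eqref{eq:sand} gives $\omega_i^2=\rho_i\sigma_i^2\le\rho_i(\V_i+4\epsilon)+19\alpha\rho_i\omega_i$, and we solve for $\omega_i$.

Now let $\tilde M\in\cC^k$ and $i\le n=(k-1)H$. The definition of $\mathcal U^k$, together with \eqref{eq:ind} and $\Lambda_n\succeq\Lambda_{i-1}$, gives
\[
|\tilde Pv(z_i)-Pv(z_i)|\le\min\{1,2\alpha\omega_i+4\epsilon\}\le2\alpha\min\{1,\omega_i\}+4\epsilon .
\]
Sum over $i\in D_j^k$, bounding the error of sample $1$ by $1$. The lemma follows from Cauchy--Schwarz and $4\epsilon N\le1$. \qed

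\section{Discussion about VOFUL}

We do not need the regret analysis of VOFUL. At the smallest clipping level its tests are almost sign patterns, and a sign pattern measures $\ell_1$ error directly.

\begin{lemma}\label{lem:sign}
Let $\eta,\xi,g\in\R^n$ with $\|\eta-\xi\|_\infty\le1$, and let $E=\|\eta-\xi\|_1$. Suppose that
\[
g^\top(\eta-\xi)\ge E-c,\qquad |g^\top\eta|\le\sqrt t\,\|\eta\|_2+b,\qquad |g^\top\xi|\le\sqrt t\,\|\xi\|_2+b .
\]
Then $E\le4\sqrt t\,\|\eta\|_2+t+4b+2c$.
\end{lemma}

\begin{proof}
Since $\|\xi\|_2\le\|\eta\|_2+\sqrt E$, we have $E\le c+2b+2\sqrt t\,\|\eta\|_2+\sqrt{tE}$. Now use $\sqrt{tE}\le(t+E)/2$.
\end{proof}

\subsection{The Reward Region (Proof of Lemma~\ref{lem:rew})}\label{app:voful}

The case $k=1$ is trivial. Let $k\ge2$, $n=(k-1)H$ and $\eta_i=r_i-r(z_i)$. For each of the at most $n(4n)^{3d}$ tests, apply Lemma~\ref{lem:free} with $X_i=g_i\eta_i$, $Y_i=X_i^2$ and $t=\iota_n$. Then $\theta_r$ satisfies \eqref{eq:voful} except with probability
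\[
n(4n)^{3d}\cdot2n(\delta_0/n)^{4d}\le128n\delta_0^4\le\delta_0 .
\]
So $\theta_r\in\Theta^k$ for all $k$, except with probability $K\delta_0\le\delta/25$.

On this event, take $\tilde M\in\cC^k$ and put $x=\tilde\theta-\theta_r$, which we may assume is nonzero. Let $\xi_i=r_i-\tilde r(z_i)$, so that $\eta_i-\xi_i=\phi_i^\top x\in[-1,1]$. Consider the test with $u$ within $n^{-3}$ of $x/\|x\|_2$ and with the smallest level, for which $\ell\le2/n$. Since $y\,\clip(y/a)\ge|y|-a$ for $a>0$, and $\|x\|_2\le2\sqrt d$,
\[
g_i\,\phi_i^\top x\ge|\phi_i^\top x|-\|x\|_2\big(\ell\sqrt d+2n^{-3}\big)\ge|\phi_i^\top x|-\frac{8d}n .
\]
Both $\theta_r$ and $\tilde\theta$ satisfy \eqref{eq:voful} with $m=n$. So Lemma~\ref{lem:sign} applies with $c=8d$, $t=\iota_n\le2\iota$ and $b=\sqrt d\,\iota_n$. By Assumption~\ref{as:r},
\begin{equation}\label{eq:rnoise}
\sum_{i\le n}(r_i-r(z_i))^2\le\sum_{i\le n}(r_i+r(z_i))\le2K .
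\end{equation}
Thus $\sum_{i\le n}|\phi_i^\top x|\le8\sqrt{\iota K}+2\iota+8\sqrt d\,\iota+16d$, and the lemma follows from $16d\le\iota$. \qed

\subsection{Using Only Sign Tests (Proof of Theorem~\ref{thm:sign})}

The same test can be applied to the whole Bellman residual. For $\tilde M\in\cM$ and $v\in\We$, let $\xi_i=\frac12(r_i+v(s_i')-\tilde Tv(z_i))\in[-1,1]$. Let $\mathcal N'$ be a $(1/N)$-net of $\cB(2\sqrt d)$ of size at most $N^{2d}$. Redefine $\cC^k$ as the set of $\tilde M\in\cM$ such that
\begin{equation}\label{eq:sign}
\Big|\sum_{i\in D_j^k}\operatorname{sgn}(\phi_i^\top u)\,\xi_i\Big|\le\Big(\iota\sum_{i\in D_j^k}\xi_i^2\Big)^{1/2}+\iota
\qquad\text{for all }j,\ v\in\We,\ u\in\mathcal N'.
\end{equation}

Let $\eta_i$ be the residual of the true model. Apply Lemma~\ref{lem:free} on each segment to two families of sequences. The first is $\operatorname{sgn}(\phi_i^\top u)\eta_i$, with $Y_i=X_i^2$. The second is $(v(s_i')-Pv(z_i))^2-\V(z_i,v)$, whose conditional variance is at most $\V(z_i,v)$. With probability at least $1-\delta/25$, for all $k$, $j$ and $v$,
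\[
M\in\cC^k\qquad\text{and}\qquad\sum_{i\in D_j^k}(v(s_i')-Pv(z_i))^2\le2\Var_j^k(v)+2\iota .
\]
Together with \eqref{eq:rnoise}, this gives $\sum_{i\in D_j^k}\eta_i^2\le K+\Var_j^k(v)+\iota$.

For $\tilde M\in\cC^k$ we have $\eta_i-\xi_i=\frac12(\tilde Tv-Tv)(z_i)=\phi_i^\top x\in[-1,1]$, where
\[
x=\tfrac12\big(\tilde\theta-\theta_r+(\tilde\mu-\mu)^\top v\big)\in\cB(2\sqrt d).
\]
Choose $u\in\mathcal N'$ within $1/N$ of $x$. Then $\operatorname{sgn}(\phi_i^\top u)\,\phi_i^\top x\ge|\phi_i^\top x|-2/N$. Lemma~\ref{lem:sign}, with $c=2$ and $t=b=\iota$, now yields \eqref{eq:acc} with $\gamma=O(\iota)$. The derivation of \eqref{eq:final} used nothing else about the regions, so with probability at least $1-\delta$ the regret is $\widetilde O(d^2\sqrt K)$. \qed

\end{document}
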